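\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\uj}{\mathrm{j}}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\I}[2]{\mathrm{I}\left({#1};{#2}\right)}
\newcommand{\D}[2]{\mathrm{D}\left({#1}\,\|\,{#2}\right)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\title{On the Uniqueness and Discreteness of Capacity-Achieving Inputs for Signal-Dependent Gaussian Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

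\begin{abstract}
Optical and molecular links are often modeled as $Y=X+\sigma(X)Z$ with $Z$ standard Gaussian. When $X$ lies in a compact interval and $\sigma$ is positive and continuous, Ghourchian et al.\ showed that the capacity-achieving output is unique. We study how far this extends to the input. For nonconstant real-analytic $\sigma$, the optimal input is unique under all cost constraints if and only if $\sigma$ takes only finitely many values more than twice. Uniqueness can fail under the peak constraint alone: there is a smooth $\sigma$ with two critical points, the least possible number, whose optimal inputs form an infinite-dimensional set. Discreteness can fail too. Every closed subset of the interval that contains both endpoints is the support of the unique optimal input for some real-analytic $\sigma$. Finally, for each $A>0$ we give an explicit $\sigma$ on $[0,A]$ whose capacity under $\mathbb{E}[X]\le\alpha$, $0<\alpha\le A/2$, is exactly $\alpha(A-\alpha)/2$. Its optimal input has a density and its optimal output is Gaussian.
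\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the memoryless additive Gaussian signal-dependent noise (AGSDN) channel
\begin{equation}\label{eq:model}
Y=X+\sigma(X)\cdot Z,\qquad X\in\cX=[\ell,u],
\end{equation}
where $Z\sim\cN(0,1)$ is independent of $X$, the interval $\cX$ is compact, and $\sigma$ is positive and continuous. Two families of noise functions account for most uses of this model.
\begin{enumerate}
\item Shot noise in optical receivers and counting noise in molecular receivers give a variance that is affine in $x$ \cite{Moser,PA}.
\item Real fast fading with a line of sight gives the variance $c_0+c_1x^2$ \cite{GAGMN}.
\end{enumerate}

Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari \cite{GAGMN} studied general $\sigma$, and general noise laws. Their Theorem~1 states that, under bounded cost functions, the capacity is finite and attained and the optimal \emph{output} is unique. It makes no statement about the form of the optimal input. For the standard peak-limited channels that input is unique and has finitely many mass points. This paper asks whether either property can be added to the theorem when the noise is Gaussian.

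\textbf{Related works:}
Smith \cite{Smith} proved uniqueness and finite support for constant $\sigma$. Discreteness was extended to other additive noises in \cite{Tch}, and to signal-dependent Gaussian noise by Chan, Hranilovic and Kschischang \cite{CHK} and by Elmoslimany and Duman \cite{ED}. These proofs continue the optimality condition analytically far outside $\cX$, and they assume enough about the channel to do so. Any input can be made optimal by tailoring the cost function to it \cite{GRV}, so the question of discreteness is of interest for natural constraints, above all the peak constraint. We know of no earlier channel \eqref{eq:model} with a non-discrete or non-unique optimal input under the peak constraint alone.

Uniqueness of the input is tied to identifiability of Gaussian mixtures. Finite mixtures are identifiable \cite{Teicher}. Continuous mixtures along curves of means and variances are studied in \cite{BK}, which is sometimes quoted as giving identifiability for all compactly supported mixing measures. Lemma~\ref{lem:stop} and Theorem~\ref{thm:unique} below show that further hypotheses are needed.

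Two of our tools come from elsewhere. The first is to stop a Brownian motion at a space-time barrier \cite{Root} and treat the unused time as Gaussian noise. This was used in \cite{DRVY}, and by Kleptsyn and Kurtzmann \cite{KK} to make $X+\sigma(X)Z$ Gaussian. The second is Tychonoff's solution of the heat equation \cite{Tych}, in the moving-boundary form known from the inverse Stefan problem \cite{Hill}.

\textbf{Our contributions:}
For the channel \eqref{eq:model} we prove the following.
\begin{itemize}
\item Suppose that $\sigma$ is smooth with nonzero derivative outside a finite set, and takes only finitely many values more than twice. Then the output determines the input, so there is at most one optimal input under any cost constraints. For nonconstant real-analytic $\sigma$ the condition on values is also necessary.
\item Uniqueness can fail with no cost constraint. This happens for a smooth $\sigma$ with two critical points, and for a real-analytic $\sigma$ with three.
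\item With no cost constraint and a suitable real-analytic $\sigma$, the unique optimal input consists of two endpoint masses and a small multiple of any prescribed probability measure.
\item For one explicit family of noise functions we find the capacity in closed form under peak and average constraints. The optimal input has no mass point at all.
\end{itemize}
All the examples satisfy the hypotheses of \cite[Theorem~1]{GAGMN}.

Section~\ref{sec:def} fixes notation and Section~\ref{sec:main} states the results. The lemmas are collected in Section~\ref{sec:lem}. Section~\ref{sec:num} gives a few numerical values, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural. We write $v=\sigma^2$, and $\phi_t$ for the pdf of $\cN(0,t)$. An \emph{input} is a probability measure on $\cX$. \emph{Cost constraints} are finitely many conditions $\E{g_i(X)}\le0$ with bounded measurable $g_i$. The capacity is the supremum of $\I{X}{Y}$ over the inputs that satisfy them, and such an input is \emph{optimal} if it attains the supremum. Smooth means $C^\infty$. A function is real analytic on a closed interval if it is so on a neighborhood. A critical point is \emph{nondegenerate} if the second derivative is nonzero there.

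\begin{definition}[Gaussian Mixtures]
For a finite signed measure $\rho$ with compact support in $\bR\times(0,\infty)$, let
\[
q_\rho(y)=\int\phi_t(y-x)\ud\rho(x,t).
\]
For a measure $\mu$ on $\cX$, let $\mu^v$ be its image under $x\mapsto(x,v(x))$. For a pdf $q$, let
\[
d_q(x,t)=\D{\cN(x,t)}{q}.
\]
\end{definition}
Thus the input $\mu$ has output pdf $q_{\mu^v}$. The Fourier transform of $q_\rho$ is $\int e_\omega\ud\rho$, where
\[
e_\omega(x,t)=\exp(\uj\omega x-t\omega^2/2),\qquad \partial_te_\omega=\tfrac12\partial_x^2e_\omega .
\]

\begin{definition}[Multiplicity]
The function $\sigma$ is \emph{piecewise regular} if it is smooth with nonzero derivative outside a finite set $\mathcal S$, which we take to contain $\ell$ and $u$. A level $s$ is \emph{regular} if $s\notin v(\mathcal S)$. The \emph{multiplicity} of $\sigma$ is the largest number of solutions of $v(x)=s$ at a regular level $s$.
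\end{definition}
The number of solutions is locally constant on the regular levels. Hence the multiplicity is at most two exactly when only finitely many values are taken more than twice. Every nonconstant real-analytic $\sigma$ is piecewise regular.

\section{Main Results}\label{sec:main}

\subsection{Uniqueness of the Optimal Input}
\begin{theorem}\label{thm:unique}
Let $\sigma$ be piecewise regular, and consider these statements:
\begin{itemize}
\item[(i)] The multiplicity of $\sigma$ is at most two.
\item[(ii)] Distinct inputs have distinct outputs.
\item[(iii)] Under any cost constraints there is at most one optimal input.
\end{itemize}
Then (i) implies (ii), and (ii) implies (iii). If $\sigma$ is also real analytic, the three are equivalent.
\end{theorem}
See Section~\ref{pf:unique} for the proof.

\begin{remark}
Condition (i) holds for every smooth $\sigma$ with at most one critical point. In particular it holds for the nonconstant members of both families in Section~\ref{sec:intro}. The cost functions need no regularity, and the optimal input need not be discrete.
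\end{remark}

\subsection{Non-Uniqueness under the Peak Constraint Alone}
The converse in Theorem~\ref{thm:unique} chooses a cost function to suit $\sigma$. The next result uses none.

\begin{theorem}\label{thm:nonunique}
In each of the following classes there is a channel \eqref{eq:model}, without cost constraints, whose optimal inputs form an infinite-dimensional convex set:
\begin{itemize}
\item[(a)] $\sigma$ is real analytic and has exactly three critical points;
\item[(b)] $\sigma$ is smooth and has exactly two critical points.
\end{itemize}
\end{theorem}
See Section~\ref{pf:nonunique} for the proof. The function in (b) has multiplicity three. By Theorem~\ref{thm:unique}, neither its multiplicity nor its number of critical points can be lowered.

\subsection{Optimal Inputs with Prescribed Support}
\begin{theorem}\label{thm:any}
There is $\epsilon_0\in(0,1)$ with the following property. For every probability measure $\lambda$ on $\cX=[-1,1]$ and every $\epsilon\in(0,\epsilon_0]$, there are $p\in(0,1)$ and a positive real-analytic $\sigma$ with exactly one critical point such that
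\[
(1-\epsilon)\big(p\,\delta_{-1}+(1-p)\,\delta_1\big)+\epsilon\lambda
\]
is the unique optimal input of \eqref{eq:model} without cost constraints.
\end{theorem}
See Section~\ref{pf:any} for the proof. Every nonempty closed set is the support of some $\lambda$, which gives the following.

\begin{corollary}
Every closed subset of $[-1,1]$ containing $\pm1$, for instance a Cantor set, is the support of the unique optimal input of a channel \eqref{eq:model} with real-analytic $\sigma$ and no cost constraints.
\end{corollary}

\begin{remark}
Suppose instead that $\sigma$ stays positive and real analytic on an \emph{unbounded} interval containing $\cX$. Then Smith's argument applies. For the optimal output $q$, the analytic function $d_q(x,v(x))$ equals the capacity on the support of the optimal input \cite{CHK}. It is unbounded, because $q\le K\phi_T$ for some $K,T$, and so $d_q(x,t)\ge x^2/(2T)-\log K$. Hence the support is finite. Theorem~\ref{thm:any} shows that analyticity near $\cX$ cannot replace this continuation.
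\end{remark}

\subsection{A Channel with Closed-Form Capacity}
\begin{theorem}\label{thm:exact}
Let $A>0$ and $\cX=[0,A]$, and define $\sigma(x)\in(0,1]$ by
\begin{equation}\label{eq:exact}
\sigma^2(x)-1-\log\sigma^2(x)=x(A-x).
\end{equation}
Let $\alpha>0$ and $m=\min\{\alpha,A/2\}$. Under the constraint $\E{X}\le\alpha$, the capacity is
\[
C=\tfrac12\,m(A-m).
\]
The optimal input is unique, is absolutely continuous, and has support $[0,A]$. Its output is $\cN(m,1)$.
\end{theorem}
The proof, in Section~\ref{pf:exact}, also shows how to sample this input. Start a Brownian motion $B$ at $m$, and transmit $B_r$ at the first time $r$ with $\sigma^2(B_r)=1-r$.

\section{Some Useful Lemmas}\label{sec:lem}
The five lemmas below are proved in Sections~\ref{pf:basic}--\ref{pf:perturb}. The first is standard; \eqref{eq:topsoe} is Tops{\o}e's identity \cite{Topsoe}.

\begin{lemma}\label{lem:basic}
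Let $R\subset\bR\times(0,\infty)$ be compact, and let $q=q_\rho$ for a probability measure $\rho$ on $R$. Then $d_q$ is real analytic on $\bR\times(0,\infty)$. Weak convergence of $\rho$ implies locally uniform convergence of $d_q$ and of all its derivatives. For every input $\mu$,
\begin{equation}\label{eq:topsoe}
\I{X}{Y}=\int d_q(x,v(x))\ud\mu(x)-\D{q_{\mu^v}}{q}.
\end{equation}
\end{lemma}

The second lemma moves mass from inside a valley of $v$ to the graph of $v$ without changing the output.

\begin{lemma}\label{lem:stop}
Let $[x',x'']\subseteq\cX$, and let $\pi$ be a finite positive measure on
\[
\big\{(x,t):\ x'\le x\le x'',\ v(x)\le t\le\min\{v(x'),v(x'')\}\big\}.
\]
Then there is a positive measure $\mu$ on $[x',x'']$ with $q_{\mu^v}=q_\pi$.
\end{lemma}

The third lemma trades mass in a valley for mass on another branch of the graph at the same height.

\begin{lemma}\label{lem:exchange}
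Let $x'<x_1<x_2<x''$ lie in $\cX$ and let $s_1<s_2$. Assume that $v\le s_1$ on $[x_1,x_2]$ and that $v(x'),v(x'')\ge s_2$. Let $\gamma:[s_1,s_2]\to(x'',u]$ be real analytic, with nowhere vanishing derivative and $v(\gamma(s))=s$. Let $\rho=\mu_0^v+\pi$ be a probability measure such that
\begin{itemize}
\item $\pi$ is a positive multiple of Lebesgue measure on $Q=[x_1,x_2]\times[s_1,s_2]$;
\item $\mu_0$ is a positive measure on $\cX$ that dominates a positive multiple of Lebesgue measure on $\gamma([s_1,s_2])$.
\end{itemize}
Then the inputs that are supported in $[x',x'']\cup\supp\mu_0$ and have output $q_\rho$ form an infinite-dimensional convex set.
\end{lemma}

The last two lemmas build noise functions from a binary input. For $a>0$, write $D_a$ for the function $d_q$ with $q=\frac12\cN(-a,1)+\frac12\cN(a,1)$, and put $c_a=D_a(\pm a,1)$. Let $R=[-b,b]\times[t_0,t_1]$ with $b\ge a$ and $0<t_0<1<t_1$. Call the pair $(a,R)$ \emph{admissible} if
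\begin{equation}\label{eq:adm}
\partial_tD_a<0\ \text{ on }R,\qquad D_a(x,t_1)<c_a<D_a(x,t_0)\ \text{ for }|x|\le b.
\end{equation}
In that case $D_a(x,v_a(x))=c_a$ defines an even real-analytic function $v_a:[-b,b]\to(t_0,t_1)$ with $v_a(\pm a)=1$.

\begin{lemma}\label{lem:base}
There are admissible pairs of both of the following kinds:
\begin{itemize}
\item[(a)] $a=b=1$, and the only critical point of $v_a$ is a nondegenerate minimum at $0$;
\item[(b)] $a<b$, $v_a(0)>1$, and the only critical points of $v_a$ are a nondegenerate local maximum at $0$ and nondegenerate minima at $\pm z$, where $0<z<a$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:perturb}
Let $(a,R)$ be admissible and let $\eta>0$. There is $\epsilon_0\in(0,1)$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\lambda$ on $[-b,b]$ and $\pi$ on $R$ be nonnegative measures whose masses sum to one. Then there are $p\in(0,1)$ and a real-analytic $v:[-b,b]\to(t_0,t_1)$, with $v(\pm a)=1$ and $\|v-v_a\|_{C^2}<\eta$, such that for
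\begin{equation}\label{eq:rho}
\rho=(1-\epsilon)\big(p\,\delta_{(-a,1)}+(1-p)\,\delta_{(a,1)}\big)+\epsilon(\lambda^v+\pi),\qquad q=q_\rho,
\end{equation}
the function $d_q(x,v(x))$ is constant on $[-b,b]$, and $\partial_td_q<0$ on $R$.
\end{lemma}

\section{Numerical Results}\label{sec:num}
The table lists values for the channel \eqref{eq:exact} without an average constraint. Its noise level equals $1$ at the endpoints and is smallest at $A/2$. For comparison, the last column is the usual upper bound on the capacity of the channel with $\sigma\equiv1$ on the same interval. The two rates agree to leading order as $A\to0$.
\begin{center}
\begin{tabular}{c|c|c|c}
$A$ & $\sigma(A/2)$ & $C=A^2/8$ & $\frac12\log(1+A^2/4)$\\ \hline
1 & 0.670 & 0.125 & 0.112\\
2 & 0.398 & 0.500 & 0.347\\
4 & 0.082 & 2.000 & 0.805
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:unique}}\label{pf:unique}
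We use the following classical facts about the heat equation between two disjoint smooth moving boundaries, with zero boundary values \cite{LSU}, \cite[Section~7.1]{Evans}. Initial data in $L^2$ give a solution that is continuous in $L^2$, and smooth up to the boundary after the initial time. Initial data in $C_c^\infty$ give a solution that is smooth on the closed domain and obeys the maximum principle.

\textbf{(i) implies (ii):}
Let $\nu$ be a finite signed measure on the graph of $v$ with $q_\nu=0$. We must show that $\nu=0$. Define
\[
w(y,s)=\int_{t>s}\phi_{t-s}(y-x)\ud\nu(x,t),\qquad (y,s)\in\bR^2 .
\]
This function is continuous off the graph, and $\|w(\cdot,s)\|_1\le\|\nu\|$. Since $\int e_\omega\ud\nu=0$,
\begin{equation}\label{eq:fourier}
\int\ue^{\uj\omega y}w(y,s)\ud y=\ue^{s\omega^2/2}\int_{t>s}e_\omega\ud\nu=-\ue^{s\omega^2/2}\int_{t\le s}e_\omega\ud\nu .
\end{equation}
For $U\in C_c^\infty(\bR^2)$ and $s<s'$, we also have
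\begin{equation}\label{eq:duhamel}
\int (wU)(y,s)\ud y-\int (wU)(y,s')\ud y=\int_{s<t\le s'}U\ud\nu-\int_s^{s'}\!\!\int w\,(U_r-\tfrac12U_{yy})\ud y\ud r .
\end{equation}
For a point mass at $(x,t)$, this follows by differentiating $\int\phi_{t-r}(y-x)U(y,r)\ud y$ in $r<t$. The general case follows by Fubini's theorem. In particular, $\nu$ vanishes on every open set on which $w=0$ a.e.

\emph{Step 1: $w(\cdot,s)$ vanishes outside the convex hull of the finite set $\{x:v(x)=s\}$.}
By analytic continuation, $\int\ue^{\theta x+t\theta^2/2}\ud\nu=0$ for all real $\theta$. Recall that $\int_0^\infty\ue^{-r\theta^2/2}\phi_r(y)\ud r=\ue^{-\theta|y|}/\theta$ for $\theta>0$. If $y\notin\cX$, the sign of $y-x$ is constant on $\cX$, so
\[
\int\ue^{s\theta^2/2}w(y,s)\ud s=\frac1\theta\int\ue^{t\theta^2/2-\theta|y-x|}\ud\nu=0,\qquad\theta>0 .
\]
The function $w(y,\cdot)$ is bounded, continuous, and zero for large $s$. By uniqueness of the Laplace transform it vanishes identically.

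Now fix $s$, and let $(y_0,s)$ be off the graph. There is $\delta>0$ such that each point $(x,t)$ of the graph has $|x-y_0|\ge\delta$ or $|t-s|\ge\delta$. The kernels $\phi_{t-s}(y-x)$ with $t>s$ are therefore holomorphic and uniformly bounded on the complex disc $|y-y_0|<\delta/3$. So $w(\cdot,s)$ is real analytic outside $\{v=s\}$. As it vanishes outside $\cX$, Step~1 follows.

\emph{Step 2: splitting $\nu$.}
Put $s^*=v(\ell)$. Suppose a regular level $s$ is attained twice. Between the two solutions we have $v<s$ if $s<s^*$, and $v>s$ if $s>s^*$. Hence, by (i) and Step~1, if $v(y)>s^*$ then $w(y,s)=0$ for all regular $s<s^*$. Likewise, if $v(y)<s^*$ then $w(y,s)=0$ for all regular $s>s^*$. By continuity, $w(\cdot,s^*)=0$ a.e. By \eqref{eq:fourier}, the restrictions of $\nu$ to $\{t\le s^*\}$ and to $\{t>s^*\}$ each have zero mixture. We may therefore assume that $\nu$ is carried by one of these two sets. Assume also, for a contradiction, that $\nu\ne0$.

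\emph{Step 3: a boundary condition.}
Let $(s_0,s_1)$ be an interval of regular levels. If these levels are attained at most once, then $w=0$ a.e.\ there by Step~1. Otherwise each is attained at two points $\gamma_-(s)<\gamma_+(s)$, which are smooth in $s$, and $w(\cdot,s)=0$ a.e.\ outside $J_s=(\gamma_-(s),\gamma_+(s))$.

Let $s_0<s<s'<s_1$. Solve $U_r=\frac12U_{yy}$ for $y\in J_r$, $s\le r\le s'$, with zero boundary values and arbitrary $U(\cdot,s)\in C_c^\infty(J_s)$. Extend $U$ to a function in $C_c^\infty(\bR^2)$. Both terms on the right of \eqref{eq:duhamel} vanish, so
\begin{equation}\label{eq:dual}
\int_{J_s}(wU)(y,s)\ud y=\int_{J_{s'}}(wU)(y,s')\ud y .
\end{equation}

\emph{Step 4: the case $t\le s^*$.}
Let $s_1$ be the highest level in $\supp\nu$, and choose $s_0<s_1$ so that all levels in $(s_0,s_1)$ are regular. We have $w=0$ for $s\ge s_1$. It suffices to show that $w=0$ a.e.\ for $s\in(s_0,s_1)$, since $\nu$ then vanishes on $\{t>s_0\}$.

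By Step~3 we may assume that these levels are attained twice. The maximum principle and \eqref{eq:dual} give $\|w(\cdot,s)\|_1\le\|w(\cdot,s')\|_1$. As $s'\uparrow s_1$, the intervals $J_{s'}=\{v<s'\}$ increase to an open interval $J$ on which $v<s_1$. The part of $\nu$ at level $s_1$ consists of finitely many masses $\beta_i$ at points $y_i\notin J$, and
\[
\Big\|w(\cdot,s')-\sum_i\beta_i\,\phi_{s_1-s'}(\cdot-y_i)\Big\|_1\le|\nu|(\{s'<t<s_1\})\longrightarrow0 .
\]
Each $y_i$ is an endpoint of a short closed interval that avoids $J$ and the other $y_k$. The integral of $w(\cdot,s')$ over this interval is zero, and it tends to $\beta_i/2$. So every $\beta_i$ is zero and $\|w(\cdot,s')\|_1\to0$. Hence $w(\cdot,s)=0$ a.e., as required.

\emph{Step 5: the case $t>s^*$.}
Let $s_0\ge s^*$ be the lowest level in $\supp\nu$, and choose $s_1>s_0$ so that all levels in $(s_0,s_1)$ are regular. By \eqref{eq:fourier}, $w=0$ for $s<s_0$. Again it suffices to show that $w=0$ a.e.\ for $s\in(s_0,s_1)$, and we may assume that these levels are attained twice. Now $J_s=\{v>s\}$, so $\gamma_-'>0>\gamma_+'$.

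Since $\|\phi_r\|_2=(4\pi r)^{-1/4}$ is integrable near $r=0$, we have $w(\cdot,s')\in L^2$ for almost every $s'$. Fix such an $s'\in(s_0,s_1)$. Solve $\tilde w_s=-\frac12\tilde w_{yy}$ on $J_s$ for decreasing $s$, with zero boundary values and $\tilde w(\cdot,s')=w(\cdot,s')$. Integration by parts shows that $\tilde w$ satisfies \eqref{eq:dual}. As $U(\cdot,s)$ is arbitrary, $w=\tilde w$ for $s_0<s<s'$.

We apply the log-convexity method \cite[Section~2.3.4]{Evans}. Let $G(s)=\int_{J_s}w^2\ud y$. Using $w=0$ and $w_s=-\gamma_\pm'w_y$ on the boundary, we find
\[
G'=\int_{J_s}w_y^2=-\int_{J_s}ww_{yy},\qquad
G''=\int_{J_s}w_{yy}^2-\gamma_+'\,w_y(\gamma_+,s)^2+\gamma_-'\,w_y(\gamma_-,s)^2\ \ge\int_{J_s}w_{yy}^2 .
\]
By the Cauchy--Schwarz inequality $GG''\ge(G')^2$, so $\log G$ is convex where $G>0$.

Suppose that $G$ is positive at some point. The tangent line of $\log G$ at that point keeps $G$ bounded away from zero as $s\downarrow s_0$. Also $G'=\int w_y^2$ stays bounded, because $G''\ge0$. By the Arzel\`a--Ascoli theorem, $w(\cdot,s)$ converges uniformly along some sequence $s\downarrow s_0$ to a nonzero continuous function supported in $\cX$. By \eqref{eq:fourier}, this function has the Fourier transform of a finite sum of point masses, namely minus the part of $\nu$ at level $s_0$. This is impossible. So $G=0$ on $(s_0,s')$, and letting $s'\uparrow s_1$ finishes the proof of (ii).

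\textbf{(ii) implies (iii):}
Let two optimal inputs have outputs $q_1,q_2$, and put $q=(q_1+q_2)/2$. The average of the inputs satisfies the constraints. By \eqref{eq:topsoe}, its mutual information exceeds the capacity by $\frac12\D{q_1}{q}+\frac12\D{q_2}{q}$. Hence $q_1=q_2$, and the inputs coincide.

\textbf{(iii) implies (i) for real-analytic $\sigma$:}
Suppose that $v(x)=s$ has three consecutive solutions $y_1<y_2<y_3$ at a regular level $s$. After a reflection we may assume that $v<s$ on $(y_1,y_2)$, and so $v>s$ on $(y_2,y_3)$. Choose
\[
x'<y_1<x_1<x_2<y_2<x''<y_3\qquad\text{with } v(x')>s .
\]
Lemma~\ref{lem:exchange} applies with a short interval $[s_1,s_2]$ around $s$, with $\gamma$ the local inverse of $v$ at $y_3$, and with $\mu_0$ uniform on $\cX$ of mass $1/2$. It gives an infinite-dimensional convex set of inputs with a common output $q$.

The linear functional $\mu\mapsto\int d_q(x,v(x))\ud\mu$ cannot be injective on this set. So two distinct members share a value $c$. As in \cite{GRV}, take the cost function $g(x)=d_q(x,v(x))-c$. By \eqref{eq:topsoe}, the capacity under $\E{g(X)}\le0$ is $c$, and both inputs attain it. \qed

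\subsection{Proof of Theorem \ref{thm:nonunique}}\label{pf:nonunique}
\textbf{Part (a):}
Take the pair in Lemma~\ref{lem:base}(b), and let $\cX=[-b,b]$. Since $z<a<b$, we have $v_a(z)<1<v_a(b)$. Choose
\[
1<s_1<s_2<\min\{v_a(0),v_a(b)\},
\]
and choose $x_3\in(0,z)$ with $1<v_a(x_3)<s_1$. Let $\lambda$ be uniform on $[0,x_3]$ and let $\pi$ be uniform on $Q=[-a,-z]\times[s_1,s_2]\subset R$, each with mass $1/2$.

Lemma~\ref{lem:perturb} gives $v$, $\rho$ and $q$ with $d_q(x,v(x))$ equal to a constant $c$. If $\eta$ is small enough, $v$ has exactly three critical points $z_-<z_0<z_+$, of the same types as those of $v_a$, and
\[
z_-<0,\quad z_0<x_3<z_+<a,\quad v<s_1\text{ on }[-a,-z],\quad v(-b),v(0)>s_2,\quad 1<v(x_3)<s_1 .
\]
Let $\gamma$ be the inverse of $v$ on the decreasing branch $(z_0,z_+)$. It is real analytic on $[s_1,s_2]$ and maps this interval into $(0,x_3)$.

Apply Lemma~\ref{lem:exchange} to $\rho$, with $(x',x_1,x_2,x'')=(-b,-a,-z,0)$ and
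\[
\mu_0=(1-\epsilon)\big(p\,\delta_{-a}+(1-p)\,\delta_a\big)+\epsilon\lambda .
\]
We obtain an infinite-dimensional set $\mathcal M$ of inputs with output $q$, all supported in $[-b,x_3]\cup\{a\}$. By \eqref{eq:topsoe}, every input has $\I{X}{Y}\le c$, with equality on $\mathcal M$. This proves (a) for $\sigma=\sqrt v$.

\textbf{Part (b):}
We remove the critical point $z_+$, which lies in an interval that $\mathcal M$ does not use. Let $x_4\in(x_3,z_+)$ satisfy $v(x_4)=1$. Then $v'<0$ on $[x_3,x_4]$ and $v\le1$ on $[x_4,a]$. For small $\beta>0$, the line $L(x)=1+\beta(a-x)$ lies below $v$ at $x_3$, crosses it once in $(x_3,x_4)$, and stays above it up to $a$.

Let $\tilde v=v$ on $[-b,x_3]$. On $[x_3,a]$, let $\tilde v$ be $\max\{v,L\}$ with its one corner rounded off from above, keeping the derivative negative. Then $\tilde v$ is smooth on $[-b,a]$, and its only critical points are $z_-$ and $z_0$. Also $v\le\tilde v\le t_1$, and $\tilde v=v$ on $[-b,x_3]\cup\{a\}$.

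Since $\partial_td_q<0$ on $R$, we have $d_q(x,\tilde v(x))\le c$. By \eqref{eq:topsoe}, the channel with $\cX=[-b,a]$ and $\sigma=\sqrt{\tilde v}$ has capacity at most $c$. Every member of $\mathcal M$ still achieves $c$. \qed

\subsection{Proof of Theorem \ref{thm:any}}\label{pf:any}
Take the pair in Lemma~\ref{lem:base}(a). Choose $\eta$ so small that every function within $\eta$ of $v_1$ in $C^2$ has exactly one critical point. Apply Lemma~\ref{lem:perturb} with $\pi=0$; the resulting $\epsilon_0$ does not depend on $\lambda$. Let $\sigma=\sqrt v$, and let $\mu$ be the input in the statement. Since $v(\pm1)=1$, the measure \eqref{eq:rho} equals $\mu^v$. As $d_q(x,v(x))$ is constant, \eqref{eq:topsoe} shows that $\mu$ is optimal. It is the only optimal input by Theorem~\ref{thm:unique}. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}
\textbf{Capacity:}
Let $q$ be the pdf of $\cN(m,1)$. By \eqref{eq:exact},
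\[
d_q(x,v(x))=\tfrac12\big[(x-m)^2+v(x)-1-\log v(x)\big]=\tfrac12\big[(A-2m)x+m^2\big].
\]
Either $A-2m=0$, or $A-2m>0$ and $\E X\le m$. In both cases \eqref{eq:topsoe} gives $\I XY\le m(A-m)/2$.

Since $v(0)=v(A)=1>v(m)$, Lemma~\ref{lem:stop} applies to $\pi=\delta_{(m,1)}$ and gives an input with output $q$. It has $\E X=\E Y=m$, so it is feasible and attains the bound.

\textbf{Uniqueness:}
On $(0,A)$ we have $(1-1/v)v'=A-2x$. So $\sigma$ is piecewise regular with multiplicity two, and Theorem~\ref{thm:unique} applies.

\textbf{Density and support:}
By the proof of Lemma~\ref{lem:stop}, the optimal input is $B_\tau$, where $B_0=m$ and $\tau$ is the first time that $B$ meets one of the curves
\[
\gamma_\pm(r)=A/2\pm\sqrt{A^2/4+r+\log(1-r)},\qquad 0\le r\le r_*=1-v(A/2).
\]
These curves are smooth on $[0,r_*)$, have nonzero derivatives on $(0,r_*)$, and meet at $r_*$. Thus $0<\tau<r_*$ almost surely.

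Fix $r<r_*$. By the Cameron--Martin theorem, the law of $B-\gamma_\pm$ on $[0,r]$ is equivalent to that of a Brownian motion started away from zero. The time at which such a motion hits zero has a density. Hence $\tau$ has a density, and so does $B_\tau\in\{\gamma_-(\tau),\gamma_+(\tau)\}$.

Finally, let $0<r<r_*$. Some continuous path from $m$ stays strictly between the curves before time $r$ and crosses a chosen one of them at time $r$. All paths uniformly close to it exit near the same point, and they have positive Wiener measure. So the support is $[0,A]$. \qed

\subsection{Proof of Lemma \ref{lem:basic}}\label{pf:basic}
We have $|\log q(y)|\le K(1+y^2)$ with $K$ depending only on $R$. Therefore
\[
d_q(x,t)=-\tfrac12\log(2\pi\ue t)-\int\phi_t(y-x)\log q(y)\ud y
\]
extends holomorphically to complex $x$ and $\operatorname{Re}t>0$. Weak convergence of $\rho$ gives pointwise convergence of $q$. By dominated convergence the extensions converge locally uniformly, and hence so do their derivatives. For \eqref{eq:topsoe}, take expectations in
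\[
\log\frac{\phi_{v(X)}(Y-X)}{q_{\mu^v}(Y)}=\log\frac{\phi_{v(X)}(Y-X)}{q(Y)}-\log\frac{q_{\mu^v}(Y)}{q(Y)} .
\]
All the terms are integrable, by the same quadratic bound. \qed

\subsection{Proof of Lemma \ref{lem:stop}}
We may assume that $\pi$ has mass one. Draw $(B_0,T)$ from $\pi$, and let $B_r-B_0$ be an independent standard Brownian motion. Put
\[
\tau=\inf\{r\ge0:\ T-r\le v(B_r)\}.
\]
The stopping condition holds as soon as $B$ reaches $x'$ or $x''$, so $B_\tau\in[x',x'']$. Also $\tau<T$, and $T-\tau=v(B_\tau)$ by continuity. The process $e_\omega(B_r,T-r)$ is a martingale of modulus at most one up to time $\tau$. By optional stopping,
\[
\E{e_\omega(B_\tau,v(B_\tau))}=\int e_\omega\ud\pi\qquad\text{for all real }\omega .
\]
So the law $\mu$ of $B_\tau$ satisfies $q_{\mu^v}=q_\pi$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}
Let $\mathcal G$ be the space of smooth functions $\psi$ on $\bR$ that are supported in $[s_1,s_2]$ and satisfy $|\psi^{(n)}|\le K^{n+1}(n!)^{3/2}$ for some $K$ and all $n$. This Gevrey class is infinite dimensional: it contains the standard bump $\exp\big(-(s-s_1)^{-2}(s_2-s)^{-2}\big)$ times any polynomial. For $\psi\in\mathcal G$, define
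\[
W(y,s)=\sum_{k\ge0}\frac{(-2)^k}{(2k+1)!}\,\partial_s^k\Big[\psi(s)\,(y-\gamma(s))^{2k+1}\Big].
\]
Fix $i$, $n$ and a bounded range of $y$. By Cauchy's estimates and Leibniz's rule, the derivative $\partial_y^i\partial_s^{k+n}$ of the bracket is at most $K_1^{k+1}((k+n)!)^{3/2}$ in modulus, with $K_1$ independent of $k$. Since $(2k+1)!\ge(k!)^2$, the series converges with all its derivatives. Termwise differentiation gives
\[
W_s+\tfrac12W_{yy}=0,\qquad W(\gamma(s),s)=0,\qquad W_y(\gamma(s),s)=\psi(s),
\]
and $W=0$ at $s=s_1$ and at $s=s_2$.

Let $\chi(y)$ be smooth, equal to $0$ for $y\le x_1$ and to $1$ for $y\ge x_2$. Put $V=\chi W$ and $f=V_s+\frac12V_{yy}$. Then $f$ is bounded and supported in $Q$. Because $e_\omega$ solves the heat equation,
\[
e_\omega f=\partial_s(e_\omega V)+\tfrac12\,\partial_y\big(e_\omega V_y-V\partial_ye_\omega\big).
\]
Integrate this over $\{x_1<y<\gamma(s),\ s_1<s<s_2\}$. The function $V$ vanishes on the whole boundary, and $V_y$ vanishes on the left side. Hence
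\begin{equation}\label{eq:trade}
\iint_Qe_\omega f\ud y\ud s=\frac12\int_{s_1}^{s_2}e_\omega(\gamma(s),s)\,\psi(s)\ud s=\int e_\omega\ud\kappa_\psi^v ,
\end{equation}
where $\kappa_\psi$ is the image of $\frac12\psi(s)\ud s$ under $\gamma$. This signed measure has a bounded density.

After multiplying $\psi$ by a small positive constant, both $\pi+f\ud y\ud s$ and $\mu_0-\kappa_\psi$ are positive measures. By \eqref{eq:trade}, the measure $(\mu_0-\kappa_\psi)^v+(\pi+f\ud y\ud s)$ has mixture $q_\rho$. Use Lemma~\ref{lem:stop} to replace its second part by a measure on the graph over $[x',x'']$. The result is an input with output $q_\rho$ and the required support, whose restriction to $(x'',u]$ is that of $\mu_0-\kappa_\psi$. The map $\psi\mapsto\kappa_\psi$ is linear and injective, so these inputs lie in no finite-dimensional affine space. Convexity is clear. \qed

\subsection{Proof of Lemma \ref{lem:base}}
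Write $S=a(x+\sqrt t\,Z)$. Direct calculation gives
\begin{align*}
D_a&=\tfrac12(x^2+a^2+t-1-\log t)-\E{\log\cosh S},&
\partial_tD_a&=\tfrac12\big(1-\tfrac1t-a^2\,\E{\sech^2S}\big),\\
\partial_xD_a&=x-a\,\E{\tanh S},&
\partial_x^2D_a&=1-a^2\,\E{\sech^2S}.
\end{align*}
With $k(y)=\sech^2(ay)$, for $x>0$ we have
\[
\partial_x^3D_a=-a^2\int_0^\infty k'(y)\big[\phi_t(y-x)-\phi_t(y+x)\big]\ud y>0 .
\]
So $\partial_xD_a$ vanishes at $x=0$ and is strictly convex for $x\ge0$. This has two consequences.
\begin{enumerate}
\item If $x>0$ and $\partial_xD_a(x,t)=0$, then $\partial_x^2D_a(x,t)>0$.
\item On $[0,\infty)$, the function $D_a(\cdot,t)$ is strictly increasing if $\partial_x^2D_a(0,t)\ge0$. Otherwise it first decreases and then increases.
\end{enumerate}

Let $\Delta(a)=D_a(0,1)-c_a$, and suppose that $\Delta(a)\le0$. By the second consequence, $D_a(x,1)\le c_a$ for $|x|\le a$. Also $\partial_tD_a<0$ for $t\le1$, and $D_a\to\infty$ as $t\downarrow0$, uniformly for $|x|\le a$. Hence \eqref{eq:adm} holds with $b=a$, with $t_0$ small, and with $t_1$ close to $1$. Its inequalities are strict, so they survive small changes of $a$ and $b$. At a critical point of $v_a$ we have
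\begin{equation}\label{eq:crit}
\partial_xD_a=0,\qquad v_a''=\partial_x^2D_a\,/\,|\partial_tD_a| .
\end{equation}

For $a=1$ we have $\partial_x^2D_1>0$ everywhere. So $\Delta(1)<0$, and $\partial_xD_1$ vanishes only at $x=0$. This proves (a).

Next, $c_a\le\log2$ and $D_a(0,1)\ge a^2/2-a$, so $\Delta(a)>0$ for large $a$. Put $a_*=\inf\{a\ge1:\Delta(a)>0\}$. Then $\Delta(a_*)=0$, and there is an admissible pair $(a_*,R)$ with $b>a_*$. The second consequence forces $\partial_x^2D_{a_*}(0,1)<0$. So $v_{a_*}$ has a nondegenerate local maximum at $0$, with $v_{a_*}(0)=1=v_{a_*}(a_*)$.

By Rolle's theorem, $v_{a_*}$ has a critical point in $(0,a_*)$. By the first consequence and \eqref{eq:crit}, every critical point in $(0,b]$ is a nondegenerate local minimum, so there is only one. Now take $a$ close to $a_*$ with $\Delta(a)>0$. The pair $(a,R)$ is admissible, and $v_a$ is close to $v_{a_*}$ in $C^2$. So $v_a$ has the critical points described in (b). Finally, $\Delta(a)>0$ means that $v_a(0)>1$. \qed

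\subsection{Proof of Lemma \ref{lem:perturb}}\label{pf:perturb}
Let $\mathcal V$ be the closed convex set of continuous functions $v:[-b,b]\to[t_0,t_1]$, with the uniform norm. For $v\in\mathcal V$ and $p\in[0,1]$, define $q$ by \eqref{eq:rho}. The measure \eqref{eq:rho} is carried by $R$, and it is within $2\epsilon$ in total variation norm of the one for $\epsilon=0$. By Lemma~\ref{lem:basic}, the limits below as $\epsilon\to0$ are therefore uniform in $v$, $\lambda$ and $\pi$.

We first choose $p$. With $k(y)=\phi_1(y+a)-\phi_1(y-a)$, put
\[
F(p)=d_q(-a,1)-d_q(a,1)=-\int k\log q\ud y .
\]
Since $\partial_pq=(1-\epsilon)k$, the function $F$ is strictly decreasing. It is continuous, and for $\epsilon=0$ it vanishes at $p=1/2$. So for small $\epsilon$ it has a unique zero $p(v)$, and $p(v)\to1/2$ as $\epsilon\to0$.

Take $p=p(v)$ and put $c=d_q(\pm a,1)$. Then $d_q\to D_a$ in $C^2(R)$ as $\epsilon\to0$. For small $\epsilon$, the inequalities \eqref{eq:adm} therefore hold with $d_q$ and $c$ in place of $D_a$ and $c_a$. The equation $d_q(x,t)=c$ then has a unique solution $t=(\Phi v)(x)$ in $(t_0,t_1)$, and $(\Phi v)(\pm a)=1$. By the implicit function theorem, $\Phi v$ is real analytic. By implicit differentiation, $\|\Phi v-v_a\|_{C^2}<\eta$ for all $v\in\mathcal V$ once $\epsilon$ is small. This fixes $\epsilon_0$, and it shows that $\Phi(\mathcal V)$ is a relatively compact subset of $\mathcal V$.

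It remains to check that $\Phi$ is continuous. If $v_n\to v$, then $\lambda^{v_n}\to\lambda^v$ weakly. Every limit point of $p(v_n)$ is a zero of the limiting $F$, so $p(v_n)\to p(v)$. The functions $d_q$ then converge in $C^2(R)$, and hence $\Phi v_n\to\Phi v$. By Schauder's theorem $\Phi$ has a fixed point $v$. This $v$, with $p=p(v)$, has all the stated properties. \qed

\section{Conclusion}
For peak-limited channels with signal-dependent Gaussian noise and nonconstant real-analytic $\sigma$, uniqueness of the optimal output extends to the input, for all cost constraints, exactly when $\sigma$ has multiplicity at most two. Discreteness does not follow even from real analyticity on the input interval and a single critical point. The stopping argument behind the non-uniqueness examples also gave a channel whose capacity is known exactly. One case remains open: we do not know whether a real-analytic $\sigma$ with two critical points can have several optimal inputs under the peak constraint alone.

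\begin{thebibliography}{99}
\bibitem{GAGMN} H.~Ghourchian, G.~Aminian, A.~Gohari, M.~Mirmohseni, and M.~Nasiri-Kenari, ``On the capacity of a class of signal-dependent noise channels,'' arXiv:1702.03590, 2017.
\bibitem{Moser} S.~M. Moser, ``Capacity results of an optical intensity channel with input-dependent Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012.
\bibitem{PA} M.~Pierobon and I.~F. Akyildiz, ``Diffusion-based noise analysis for molecular communication in nanonetworks,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~6, 2011.
\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Control}, vol.~18, 1971.
\bibitem{Tch} A.~Tchamkerten, ``On the discreteness of capacity-achieving distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.
\bibitem{CHK} T.~H. Chan, S.~Hranilovic, and F.~R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.
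\bibitem{ED} A.~Elmoslimany and T.~M. Duman, ``On the discreteness of capacity-achieving distributions for fading and signal-dependent noise channels with amplitude-limited inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{GRV} M.~Gastpar, B.~Rimoldi, and M.~Vetterli, ``To code, or not to code: Lossy source-channel communication revisited,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~5, 2003.
\bibitem{Teicher} H.~Teicher, ``Identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol.~34, 1963.
\bibitem{BK} C.~Bruni and G.~Koch, ``Identifiability of continuous mixtures of unknown Gaussian distributions,'' \emph{Ann. Probab.}, vol.~13, 1985.
\bibitem{Root} D.~H. Root, ``The existence of certain stopping times on Brownian motion,'' \emph{Ann. Math. Statist.}, vol.~40, 1969.
\bibitem{DRVY} B.~de~Meyer, B.~Roynette, P.~Vallois, and M.~Yor, ``On independent times and positions for Brownian motions,'' \emph{Rev. Mat. Iberoamericana}, vol.~18, 2002.
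\bibitem{KK} V.~Kleptsyn and A.~Kurtzmann, ``A counterexample to the Cantelli conjecture through the Skorokhod embedding problem,'' \emph{Ann. Probab.}, vol.~43, no.~5, pp.~2250--2281, 2015.
\bibitem{Tych} A.~Tychonoff, ``Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur,'' \emph{Mat. Sbornik}, vol.~42, 1935.
\bibitem{Hill} C.~D. Hill, ``Parabolic equations in one space variable and the non-characteristic Cauchy problem,'' \emph{Comm. Pure Appl. Math.}, vol.~20, 1967.
\bibitem{Topsoe} F.~Tops{\o}e, ``An information theoretical identity and a problem involving capacity,'' \emph{Studia Sci. Math. Hungar.}, vol.~2, 1967.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{Evans} L.~C. Evans, \emph{Partial Differential Equations}, 2nd~ed. AMS, 2010.
\end{thebibliography}
\end{document}
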